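# The Stopping-Set Policy for Information Freshness in Wireless Networks: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Yang, Arafa, Quek, and Poor asserts that a policy defined by a fixed point equation minimizes the mean peak age of information (AoI) in the dominant system of a Poisson bipolar network, subject to a mean stability constraint. We show that this statement is false in general, and give a short proof of a corrected one. Specifically: *i*) for every stopping set, one use of $x\le e^{x-1}$ shows that the policy minimizes, in almost every realization, the reduced cost that the original proof differentiates; *ii*) the policy solves the original problem if and only if it satisfies the constraint, for the degenerate reason that every policy has infinite mean peak AoI; and *iii*) if the stopping set contains a sufficiently large disk, there is an interval of arrival rates for which the problem is feasible but the policy is not. For stopping sets containing a disk centered at the transmitter, we also prove that the policy is proportionally fair up to an explicit error.

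## I. Introduction

The age of information measures how old the latest update at a receiver is. When many links share a spectrum, a transmitter that accesses the channel more often refreshes its own receiver at the expense of its neighbors. It is therefore natural to let each access probability depend on the nearby geometry.

Baccelli and Singh [3] did this for proportional fairness, that is, for the sum of the logarithms of the throughputs. They observed that this objective separates into one concave problem per transmitter. Baccelli, Błaszczyszyn, and Singh [4, Thm. 3.1] extended the approach to Poisson networks in which each transmitter observes a stopping set. Yang, Arafa, Quek, and Poor [1, Thm. 1] then stated that a closely related policy minimizes the mean peak AoI. Their argument, which also appears in [2], uses mass transport and the strong Markov property to reach a reduced cost, and then differentiates that cost with respect to the policy. We know of no other proof and of no earlier correction.

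Our aim is a simpler proof of that theorem. **The theorem cannot be proved exactly as printed, because it is false.** We prove its conclusion for all stopping sets under one added hypothesis, which is also necessary: the policy must satisfy the constraint of the problem.

### A. Approach and Summary of Results

We treat the stated problem and the reduced problem separately, since they are not equivalent. Our results are the following.

- **A short proof of the corrected theorem (Theorem 1).** One elementary inequality settles the reduced problem. A bound on the total throughput of a cluster settles the stated problem, by showing that its objective is identically infinite. Neither argument uses mass transport, the strong Markov property, or differentiation with respect to a policy.
- **A counterexample to the printed theorem (Theorem 2).** For any network parameters and any stopping set containing a large enough disk, the policy is infeasible on an interval of arrival rates where another policy is feasible. One of the geometries simulated in [1] is covered.
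- **A non-degenerate guarantee (Theorem 3).** If the stopping set contains $B(0,R)$, the policy maximizes the mean logarithm of the service rate up to an explicit error of order $R^{2-\alpha}$, where $\alpha>2$ is the path loss exponent.

Section II fixes the model and Section III contains the complete proof of the corrected theorem. Section IV states the other two results, whose proofs are in the Appendix. Section V gives examples and Section VI concludes.

## II. System Model

We use the dominant system of [1], in which every transmitter always has a packet to send.

### A. Network Structure

The transmitters $X_i$ form a Poisson point process (PPP) of density $\lambda>0$ in $\mathbb R^2$. The receiver of $X_i$ is $y_i=X_i+ru_i$, where $r>0$ and the $u_i$ are independent uniform unit vectors. Under the Palm distribution $\mathbb P^0$, an independent link with $X_0=0$ is added. The receivers $\{y_j\}_{j\ne0}$ then form a PPP of density $\lambda$. Disks $B(x,R)$ are closed.

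Let $\alpha>2$ be the path loss exponent, $T>0$ the decoding threshold, and $\rho$ the ratio of transmit power to noise power. Put

$$
c=e^{-Tr^\alpha/\rho},\qquad \mathcal D(z)=\frac{\|z\|^\alpha}{Tr^\alpha},\qquad b(z)=\frac1{1+\mathcal D(z)},
$$

and write $\mathcal D_{ij}=\mathcal D(X_i-y_j)$ and $b_{ij}=b(X_i-y_j)$.

In each slot, transmitter $i$ accesses the channel independently with probability $\gamma_i$. Under Rayleigh fading, noise contributes a factor $c$ to the success probability of link $i$, and an active interferer $j$ contributes a factor $1-b_{ji}$. The service rate of link $i$, written $\gamma_i^\Phi\hat\mu_i^\Phi$ in [1], is thus

$$
s_i=c\,\gamma_i\prod_{j\ne i}(1-\gamma_jb_{ji}). \tag{1}
$$

### B. Age of Information

Packets arrive at rate $\xi\in(0,1)$. As in [1], the peak AoI assigned to a link with service rate $s$ is

$$
A(s)=\begin{cases}\dfrac1\xi+\dfrac{1-\xi}{s-\xi},& s>\xi,\\[2mm] +\infty,& s\le\xi.\end{cases} \tag{2}
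$$

We use (2) only as the definition of the cost. Note that $A$ is nonincreasing.

### C. Stopping Sets and Scheduling Policy

A stopping set $S$ is a random Borel set such that, for any window $W$, the nodes in $W$ determine whether $S\subset W$. The typical transmitter observes $S$ together with the transmitters and receivers in it. It can recognize its own receiver, which is almost surely the only one at distance exactly $r$.

A *policy* $\eta$ is a measurable map from this observation to $\gamma_0\in[0,1]$. Every other transmitter applies the same map to the network as seen from its own position. We write $s_i(\eta)$ for the resulting rates. The problem posed in [1] is

$$
\min_\eta\ \mathbb E^0\big[A(s_0(\eta))\big]\quad\text{s.t.}\quad \mathbb E^0[s_0(\eta)]\ge\xi. \tag{P}
$$

## III. Scheduling Policy Design

### A. Preliminaries

For $t>0$, define

$$
\tau(t)=\lambda\int_{\|z\|>t}\frac{dz}{\mathcal D(z)}=\frac{2\pi\lambda Tr^\alpha}{(\alpha-2)\,t^{\alpha-2}}. \tag{3}
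$$

By Campbell's formula, $\tau(t)$ is the mean of $\sum_{j\ne0,\,\|y_j\|>t}1/\mathcal D_{0j}$. Almost surely, $B(0,t)$ contains finitely many receivers and none lies at the origin. Hence

$$
\sum_{j\ne0}1/\mathcal D_{0j}<\infty\quad\text{almost surely.} \tag{4}
$$

It is known that random access cannot stabilize all the queues of a static Poisson network [5], [6]. The next lemma proves this fact in the dominant system for arbitrary location-dependent policies.

**Lemma 1.** *For every stopping set and every policy, $\mathbb P^0(s_0\le\xi)>0$. Hence the objective of (P) equals $+\infty$.*

*Proof.* Consider the $n$ links whose transmitters lie in $B(0,r)$ in the stationary network, and let $g$ be the sum of their access probabilities. Any two of them satisfy $\|X_j-y_i\|\le3r$, so $b_{ji}\ge\beta:=1/(1+3^\alpha/T)$. Summing (1) over these links gives

$$
\sum_i s_i\le\sum_i\gamma_ie^{-\beta(g-\gamma_i)}\le ge^{1-\beta g}\le1/\beta .
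$$

With positive probability $n\ge1/(\beta\xi)$, and then one of these links has $s_i\le\xi$. The expected number of such links is therefore positive, and it equals $\lambda\pi r^2\,\mathbb P^0(s_0\le\xi)$. ∎

### B. Locally Adaptive Scheduling Policy

Let $J=\{j\ne0:y_j\in S\}$ and $M=\lambda\int_{\mathbb R^2\setminus S}b(z)\,dz<\infty$. The fixed point equation of [1] is

$$
f(p):=\frac1p-\sum_{j\in J}\frac1{1+\mathcal D_{0j}-p}-M=0. \tag{5}
$$

The policy $\eta^*$ of [1] selects the root of (5) in $(0,1]$ if

$$
\sum_{j\in J}\frac1{\mathcal D_{0j}}+M>1, \tag{6}
$$

and selects $1$ otherwise. Theorem 1 of [1] asserts that $\eta^*$ solves (P) for every stopping set.

The proof in [1] replaces $s_0(\eta)$ by $Q(\gamma_0)$, where

$$
Q(p)=c\,p\,e^{-Mp}\prod_{j\in J}(1-pb_{0j}). \tag{7}
$$

Apart from a misprinted sign in front of $\xi$, the cost differentiated there is that of the *reduced problem*

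$$
\min_\eta\ \mathbb E^0\big[A(Q(\gamma_0))\big]\quad\text{s.t.}\quad\mathbb E^0[Q(\gamma_0)]\ge\xi. \tag{R}
$$

The following theorem covers both problems.

**Theorem 1.** *For every stopping set $S$, the following hold.*

1. *Almost surely, if (6) holds then (5) has exactly one root in $(0,1]$. The rule $\eta^*$ is a policy.*
2. *Almost surely, $\eta^*$ is the unique maximizer of $Q$ on $[0,1]$. Hence it minimizes $A(Q(\cdot))$ in almost every realization, and it solves (R) whenever (R) is feasible.*
3. *The policy $\eta^*$ solves (P) if and only if $\mathbb E^0[s_0(\eta^*)]\ge\xi$. The optimal value is then $+\infty$.*

*Proof.* 1) By (4), the series in (5) converges uniformly on $[0,1]$. So $f$ is continuous and strictly decreasing on $(0,1]$, with $f(0+)=+\infty$. Condition (6) says that $f(1)<0$, which gives a unique root. Moreover, $f$ depends only on the observation, and $\{\eta^*>p\}=\{f(p)>0\}$ for $0<p<1$. Thus $\eta^*$ is a policy.

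2) Put $q=\eta^*$. Either $f(q)=0$, or $q=1$ and $f(q)\ge0$. In both cases $(p-q)f(q)\le0$ for all $p\in[0,1]$. Also $Q(q)>0$ by (4), because $1-b_{0j}\ge e^{-1/\mathcal D_{0j}}$. Applying $x\le e^{x-1}$ to $p/q$ and to each factor of the product gives

$$
\frac{Q(p)}{Q(q)}=\frac pq\,e^{-M(p-q)}\prod_{j\in J}\frac{1+\mathcal D_{0j}-p}{1+\mathcal D_{0j}-q}\ \le\ e^{(p-q)f(q)}\ \le\ 1. \tag{8}
$$

If $p\ne q$, the first inequality is strict because $p/q<e^{p/q-1}$. So $q$ is the unique maximizer. Since $A$ is nonincreasing, replacing any policy by $\eta^*$ preserves the constraint of (R) and does not increase the cost.

3) By Lemma 1, all policies have cost $+\infty$ in (P). The minimizers are therefore exactly the feasible policies. ∎

**Remark 1.** The use of $x\le e^{x-1}$ in (8) is Pólya's device for proving the arithmetic–geometric mean inequality. The monotonicity argument in part 1 is the one in [1], [4]. Equation (5) differs from [4, Eq. (4)] only in the integrand, which there is $1/(1+\mathcal D(z)-p)$.

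**Remark 2.** Part 3 is the conclusion of [1, Thm. 1] under the weakest possible hypothesis, but it gives no reason to prefer $\eta^*$ to another feasible policy. The statement that singles out $\eta^*$ is part 2.

## IV. Performance Analysis

This section examines the true service rates (1) under $\eta^*$.

### A. Failure of the Stability Constraint

One might hope that $\eta^*$ is feasible for (P) whenever some policy is, as happens for (R). This is not so.

**Theorem 2.** *Suppose that $S$ always contains $B(0,R)$, where*

$$
R\ge3r\qquad\text{and}\qquad\tau(R-5r/2)<1/8. \tag{9}
$$

*Then some policy $\eta'$ with the same stopping set satisfies $\mathbb E^0[s_0(\eta')]>\mathbb E^0[s_0(\eta^*)]$. For every $\xi$ strictly between these two numbers, (P) is feasible and $\eta^*$ violates its constraint.*

*Proof.* See Appendix A. ∎

For any $\lambda,r,T,\alpha$, condition (9) holds once $R$ is large. Theorem 2 therefore refutes [1, Thm. 1] as printed. It involves only the constraint, so the refutation does not depend on the cost that (2) assigns to unstable links.

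**Remark 3.** The gap in [1] is the replacement of $(\gamma_j,\mathcal D_{j0})$ by $(\gamma_0,\mathcal D_{0j})$ inside the product (1). Mass transport permits this exchange in the expectation of a sum over $j$, but not inside a nonlinear function of such a sum. For $S=\mathbb R^2$, the exchanged rate is exactly $Q(\gamma_0)$. The policy $\eta^*$ maximizes its mean by Theorem 1, and does not maximize the mean of $s_0$ by Theorem 2. So the exchange does not in general preserve even the mean rate.

### B. Proportional Fairness

The exchange becomes valid after taking logarithms, which is the idea behind [3], [4]. Let $U(\eta)=\mathbb E^0[\log s_0(\eta)]$.

**Theorem 3.** *Suppose that $S$ always contains $B(0,R)$, with $R>0$. Then $U(\eta^*)$ is finite, and every policy $\eta$, even one that observes the whole plane, satisfies*

$$
U(\eta)\le U(\eta^*)+2\tau(R).
$$

*Proof.* See Appendix B. ∎

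For $S=\mathbb R^2$, letting $R\to\infty$ recovers the optimality of the full-information policy in [4, Thm. 3.1].

## V. Examples

*a) A geometry from [1].* Figure 6 of [1] uses $\alpha=3.8$, $T=1$, $r=25$, $\lambda=10^{-4}$, and $S=B(0,100)$. Here

$$
\tau(R-5r/2)=\frac{2\pi\cdot0.0625}{1.8\cdot1.5^{1.8}}<0.11,
$$

so Theorem 2 applies. The resulting interval of arrival rates may be very short, and we do not claim that it contains a rate simulated in [1]. On the other hand, $2\tau(100)<0.04$. By Theorem 3, the geometric mean rate $e^{U(\eta^*)}$ is at least 96% of the best value attainable with full information.

*b) Two links.* The rule (5) can also fail to minimize the AoI when all ages are finite. Take a network of only two links, with $S=\mathbb R^2$, $0<\mathcal D_{01}<\mathcal D_{10}<1$, and $\xi\le c/4$. The rule gives $\gamma_0=(1+\mathcal D_{01})/2$ and $\gamma_1=(1+\mathcal D_{10})/2$. Hence $s_i=c\gamma_i/2$ and $\xi<s_0<s_1$. At this point

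$$
\frac{\partial}{\partial\gamma_0}\big[A(s_0)+A(s_1)\big]=\frac{s_0A'(s_0)-s_1A'(s_1)}{\gamma_0}<0,
$$

since $sA'(s)=-(1-\xi)s/(s-\xi)^2$ is strictly increasing for $s>\xi$. A slightly larger $\gamma_0$ thus lowers the total peak AoI.

## VI. Conclusion

For every stopping set, inequality (8) shows that the policy of [1] minimizes the reduced cost in almost every realization. The original problem has an identically infinite objective, and the policy solves it exactly when it is feasible. For large observation windows, it can be infeasible although other policies are feasible, but it remains nearly proportionally fair. We have not determined the optimal local policy for a non-degenerate AoI criterion, such as the probability that $A(s_0)$ exceeds a threshold.

## Appendix

Theorems 2 and 3 use two standard identities.

*Mass transport* [7]. Let $m(i,j)$ be a measurable function of two links and the network, invariant under translations. If $m$ is nonnegative, or if $\mathbb E^0\sum_j|m(0,j)|<\infty$, then

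$$
\mathbb E^0\sum_{j\ne0}m(0,j)=\mathbb E^0\sum_{j\ne0}m(j,0).
$$

*Mecke's equation* [8, Ch. 4]. For a Poisson process $\Psi$ with $\sigma$-finite intensity measure $\Lambda$ and a measurable $h\ge0$,

$$
\mathbb E\sum_{\ell\in\Psi}h(\ell,\Psi\setminus\{\ell\})=\int\mathbb E[h(\ell,\Psi)]\,\Lambda(d\ell).
$$

### A. Proof of Theorem 2

We find isolated pairs of links that jam each other, and silence one link of each pair. This resembles Matérn's hard-core thinning. It is also in line with the observation in [3, Sec. III-A] that total throughput in a finite network is maximized by access probabilities in $\{0,1\}$.

*1) The policy.* Put

$$
\varepsilon=r\min\{1/2,(T/2)^{1/\alpha}\},\qquad L=R-3r/2\ge3r/2.
$$

Call two transmitters *twins* if they are at most $3r/2$ apart, each has some receiver within distance $\varepsilon$, and no third transmitter lies within distance $L$ of either.

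A transmitter $i$ has at most one twin, denoted $i'$. In that case, a receiver within $\varepsilon$ of $X_i$ belongs to a transmitter at distance between $r/2$ and $3r/2$ from $X_i$, so it is $y_{i'}$. Therefore

$$
\mathcal D_{ii'},\,\mathcal D_{i'i}\le1/2,\qquad b_{ii'},\,b_{i'i}\ge2/3. \tag{10}
$$

Call the twin with the lexicographically smaller position the *leader*. Let $\eta'$ assign $1$ to leaders, $0$ to their twins, and the value of $\eta^*$ to all other transmitters. The role of $i$ is determined by the nodes in $B(X_i,R)$, so $\eta'$ is a policy for $S$.

Let $F$ be the event that $0$ is a leader. With positive probability, all of the following hold:

- the first coordinate of $y_0$ exceeds $r/2$;
- $B(0,R)$ contains exactly one other transmitter, say $X_1$;
- $\|X_1-y_0\|\le\varepsilon/2$ and $r\|u_0+u_1\|\le\varepsilon/2$.

Then $\|y_1\|\le\varepsilon$, $\|X_1\|\le5r/4$, and $X_1$ has a positive first coordinate, so $F$ occurs. Hence $\mathbb P^0(F)>0$.

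*2) The gain within a pair.* Put $\Delta_i=(s_i(\eta')-s_i(\eta^*))/c\in[-1,1]$. On $F$, let $p$ and $q$ be the values of $\eta^*$ at $0$ and $0'$. Since $f(p)\ge0$ and $y_{0'}\in S$, we have $1/p\ge1/(1+\mathcal D_{00'}-p)$. By (10), this gives $p\le3/4$, and likewise $q\le3/4$. Using (1) and (10),

$$
\frac{s_0(\eta^*)+s_{0'}(\eta^*)}c\le p+q-\frac43pq=\frac34-\frac43\Big(\frac34-p\Big)\Big(\frac34-q\Big)\le\frac34.
$$

Under $\eta'$, link $0$ always transmits and link $0'$ never does. Since $\prod_k(1-a_k)\ge1-\sum_ka_k$ for $a_k\in[0,1]$, we get $s_0(\eta')/c\ge1-\sum_{k\ne0,0'}b_{k0}$. Thus, on $F$,

$$
\Delta_0+\Delta_{0'}\ge\frac14-\sum_{k\ne0,0'}b_{k0}. \tag{11}
$$

*3) The loss at other links.* Only leaders raise their access probabilities. So a link $k$ without a twin has $s_k(\eta')\ge s_k(\eta^*)\prod_{i\text{ leader}}(1-b_{ik})$. As $s_k(\eta^*)\le c$, this gives

$$
\Delta_k\ge-\sum_{i\text{ leader}}b_{ik}. \tag{12}
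$$

*4) Averaging.* Split $\mathbb E^0[\Delta_0]$ according to whether $0$ is a leader, is the twin of a leader, or has no twin. By mass transport, the second part equals $\mathbb E^0[\mathbf 1_F\Delta_{0'}]$. By (12) and mass transport, the third part is at least $-\mathbb E^0[\mathbf 1_F\sum_{k\ne0,0'}b_{0k}]$. Together with (11),

$$
\mathbb E^0[\Delta_0]\ge\frac14\mathbb P^0(F)-\mathbb E^0\Big[\mathbf 1_F\sum_{k\ne0,0'}(b_{k0}+b_{0k})\Big]. \tag{13}
$$

On $F$, the links $k\ne0,0'$ are exactly those with $\|X_k\|>L$, and $F$ still holds after any one of them is deleted. Apply Mecke's equation to $\{(X_k,u_k)\}_{k\ne0}$, conditionally on $y_0$. With $du$ denoting the uniform law on the unit circle, the last expectation in (13) is at most

$$
\mathbb E^0\Big[\mathbf 1_F\,\lambda\int\!\!\int_{\|x\|>L}\big(b(x-y_0)+b(x+ru)\big)\,dx\,du\Big]\le2\tau(L-r)\,\mathbb P^0(F).
$$

Here we used $b\le1/\mathcal D$ and the fact that both arguments of $b$ have norm greater than $L-r=R-5r/2$. By (9),

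$$
\mathbb E^0[\Delta_0]\ge\Big(\frac14-2\tau(R-5r/2)\Big)\mathbb P^0(F)>0.
$$

Neither $\eta^*$ nor $\eta'$ depends on $\xi$, so the claim about feasibility follows. ∎

### B. Proof of Theorem 3

Let $Q_\infty(p)=cp\prod_{j\ne0}(1-pb_{0j})$. Mass transport with $m(i,j)=-\log(1-\gamma_ib_{ij})\ge0$ gives, for every policy,

$$
U(\eta)=\mathbb E^0[\log Q_\infty(\gamma_0)]\in[-\infty,0].
$$

Put $Z=\sum_{j\ne0,\,\|y_j\|>R}1/\mathcal D_{0j}$, so that $\mathbb E^0[Z]=\tau(R)$. Because $S\supset B(0,R)$, we have $0\le M\le\tau(R)$. Since also $e^{-1/\mathcal D_{0j}}\le1-pb_{0j}\le1$, it follows that

$$
e^{-Z}Q(p)\le Q_\infty(p)\le e^{\tau(R)}Q(p),\qquad0\le p\le1.
$$

Part 2 of Theorem 1 now yields

$$
Q_\infty(\gamma_0)\le e^{\tau(R)}Q(\eta^*)\le e^{\tau(R)+Z}Q_\infty(\eta^*).
$$

Taking logarithms and expectations proves the stated inequality. Finally, the constant policy $1/2$ has finite $U$, because $\log(1-b/2)\ge-b$ and $b$ is integrable. Hence $U(\eta^*)$ is finite. ∎
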